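\documentclass[11pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Ua}{\mathbb{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\GG}{\mathfrak{G}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\flow}{\bm{\theta}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Pidec}{\Pi_{\mathrm{dec}}}
\newcommand{\Pisym}{\Pi_{\textnormal{C-Sym}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{Mean-Field Teams with Finitely Many Clusters: A Short Proof, by Penalization, that Cluster-Symmetric Independent Policies are Optimal}
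\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In a large cooperative population, one hopes that central coordination can be given up at no cost. Braun, Sanjari, Saldi, Blohm and Y\"uksel obtained such a theorem for discrete-time teams with finitely many clusters of agents, compact state and action spaces, continuous data, and a finite horizon or discounted cost. It states that the infinite team is optimally controlled by letting agents randomize independently, with one rule per cluster, given their own state and the mean-field. Their proof passes through exchangeable optima of the finite teams and a De Finetti-type representation. We give a short proof that uses neither. A finite subcover shows that the cost, plus finitely many squared residuals of the mean-field equation, is everywhere at least the mean-field value minus $\varepsilon$. A variance computation shows that these residuals are small, and the law of large numbers shows that the value is attained. In the infinite team the comparison is with every centralized policy whose mean-field is the limit of its empirical measures, at least in probability along a subsequence. An example shows that no convention for the mean-field extends the theorem to all remaining policies. We also recover the McKean--Vlasov representation and the existence of asymptotically optimal decentralized policies for finite teams. The latter are obtained by smoothing the infinite population optimum, since truncating it can fail.
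\end{abstract}

\section{Introduction}
A stochastic team is a group of agents who minimize one shared cost. A central controller may observe all of them, treat them differently and correlate their actions. When the agents are numerous and interact only through empirical distributions, mean-field control proposes a much smaller class of policies, in which agents of the same type follow the same local rule and randomize independently. The proposal is justified only if nothing is lost in comparison with the central controller.

Results of this kind have been proved in two main ways. The first compares dynamic programs. Gast and Gaujal \cite{GG} treat finite state spaces by backward induction on the value functions. Motte and Pham \cite{MP} treat compact spaces with common noise under Lipschitz assumptions. They obtain rates by comparing Bellman operators, using H\"older continuity of the limiting value function. For heterogeneous agents, see Mondal et al.\ \cite{MAAU} (finitely many classes, finite spaces, Lipschitz data) and Mekkaoui and Pham \cite{MeP} (non-exchangeable populations). The second way extracts a limit of the controlled systems and identifies its dynamics. Lacker \cite{Lacker} does this for diffusions, by tightness and martingale arguments. B\"auerle \cite[Theorem 4.6]{Bauerle} does it in discrete time for one cluster, with compact noise spaces and dynamics continuous in the noise. She first reduces the team to a Markov decision process (MDP) on empirical measures, and then extracts subsequences stage by stage.

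Our subject is the main theorem of Braun, Sanjari, Saldi, Blohm and Y\"uksel \cite[Theorem 4.16]{BSSBY}, which extends work of Sanjari, Saldi and Y\"uksel \cite{SSY} from one cluster to finitely many and makes no Lipschitz assumption. Its proof is of the second kind. It builds an empirical measure MDP for the finite team, selects optimal policies and symmetrizes them. It then approximates their laws by infinitely cluster-exchangeable ones, extracts a limit, proves convergence to the directing measures of that limit, and identifies the dynamics of those measures.

The proof given here replaces these steps by one deterministic inequality. Regard the cost as a continuous function $L$ on the compact space of \emph{all} sequences of state-action distributions, and let $v$ be its minimum over those that solve the mean-field equation. For every $\varepsilon>0$ there are finitely many residuals $r_1,\dots,r_K$ of this equation such that
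\[
L+r_1^2+\dots+r_K^2\ \ge\ v-\varepsilon\qquad\text{everywhere.}
\]
We evaluate the inequality at the empirical distributions of $N$ agents and take expectations. The squares contribute little, because a policy cannot correlate the disturbances. The argument needs no optimal policy for a finite team, no limit process, and no Bellman equation or regularity of a value function. Finite and infinite horizons are treated together.

The ingredients are classical. That empirical distributions almost solve the limiting equation under arbitrary controls is the idea behind \cite{Lacker,Bauerle}, which are the closest antecedents of our argument, and the variance bound expressing it is standard. The inequality is an instance of the quadratic penalty method, usually traced to Courant \cite{Courant}. Optimizing directly over flows of measures is also familiar; see \cite{YYP} for a recent heterogeneous example. Our contribution is to combine them so that no limit has to be constructed.

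Section \ref{sec:model} describes the teams. Section \ref{sec:main} contains the entire proof of the main theorem, and Section \ref{sec:cor} its consequences. Under the compactness and continuity hypotheses of Assumption \ref{ass}, we obtain the following.
\begin{enumerate}[1.]
\item Theorem \ref{thm:main} is \cite[Theorem 4.16]{BSSBY}, for both horizons. The mean-field of the infinite team under a general policy is left implicit in \cite{BSSBY}. We ask only that it be a subsequential limit in probability of the empirical measures (Definition \ref{def:cons}). Appendix \ref{app:A} shows that the theorem is false if this is dropped.
\item Corollaries \ref{cor:MV} and \ref{cor:N} recover \cite[Corollaries 5.1 and 5.2]{BSSBY}: the equivalence with a team of cluster representatives, and the existence of asymptotically optimal decentralized policies for the finite teams.
\item In \cite{BSSBY} the latter policies are truncations of the infinite population optimum. Appendix \ref{app:B} shows that truncations need not be asymptotically optimal, so our proof uses a different construction.
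\end{enumerate}
The exact structural results for finite teams in \cite[Section 3]{BSSBY} are neither used nor reproved.

\section{Team Models with Finitely Many Clusters}\label{sec:model}
We first fix notation and then recall the two team problems of \cite{BSSBY}. For a compact metric space $\mathbb{Y}$, let $\PP(\mathbb{Y})$ be the set of Borel probability measures with the weak topology. Write $\ip{\mu}{g}=\int g\,d\mu$, write $\|g\|$ for the supremum norm, and write $\mu\otimes\kappa$ for the measure $\mu(dx)\kappa(du|x)$. We use three textbook facts (see, e.g., \cite{Dudley}).
\begin{enumerate}[(F1)]
\item $\PP(\mathbb{Y})$ is compact and metrizable, and its topology is generated by countably many maps $\mu\mapsto\ip{\mu}{g}$ with $g$ continuous.
\item A probability measure on a product of two compact metric spaces equals $\mu\otimes\kappa$, where $\mu$ is its first marginal and $\kappa$ is a stochastic kernel.
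\item The empirical measures of an i.i.d.\ sequence in $\mathbb{Y}$ converge almost surely to the common law.
\end{enumerate}

\subsection{Finite Population Teams \texorpdfstring{$\GG^N$}{}}
Let $V=\{1,\dots,M\}$ index the clusters, and let $C(i)\in V$ be the cluster of agent $i\in\mathbb{N}$. Put $\mathcal{C}^N_j=\{i\le N: C(i)=j\}$ and $N_j=|\mathcal{C}^N_j|$, with $N$ always large enough that every $N_j\ge1$. Cluster $j$ has state space $\X^j$ and action space $\Ua^j$. Set
\[
\wt\X=\prod_{j\in V}\PP(\X^j),\qquad \wt\Ua=\prod_{j\in V}\PP(\X^j\times\Ua^j),
\]
and for $\theta\in\wt\Ua$ let $\bar\theta\in\wt\X$ be the array of its state marginals. The empirical measures of the first $N$ agents are $\theta^N_t\in\wt\Ua$ and $\mu^N_t\in\wt\X$, where
\[
\theta^{N,j}_t=\frac1{N_j}\sum_{i\in\mathcal{C}^N_j}\delta_{(x^i_t,u^i_t)},\qquad \mu^N_t=\bar\theta^N_t .
\]
An agent $i$ of cluster $j$ moves according to
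\begin{equation}\label{eq:dyn}
x^i_{t+1}=f_j(x^i_t,u^i_t,m_t,w^i_t),\qquad x^i_0\sim\nu^j_0,\quad w^i_t\sim\nu^j,
\end{equation}
where $f_j$ is measurable and all initial states and disturbances are independent. We write $\nu_0=(\nu_0^j)_{j\in V}$. In the $N$-agent team $\GG^N$, the mean-field in \eqref{eq:dyn} is $m_t=\mu^N_t$.

A (centralized) policy is a sequence of stochastic kernels that draw the joint action at time $t$ given the history $(x^{1:N}_{0:t},u^{1:N}_{0:t-1})$. In particular, the disturbances at time $t$ are independent of all states and actions up to time $t$. Fix a horizon $1\le T\le\infty$ and $\beta\in(0,1]$, with $\beta<1$ if $T=\infty$. We call any element $\flow=(\theta_t)_{0\le t<T}$ of $\Theta=\prod_{0\le t<T}\wt\Ua$ a \emph{flow}. Given cost functions $c^j$, put
\begin{equation}\label{eq:L}
\widehat c(\theta)=\sum_{j\in V}\int c^j(x,u,\bar\theta)\,\theta^j(dx,du),\qquad L(\flow)=\sum_{0\le t<T}\beta^t\,\widehat c(\theta_t).
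\end{equation}
With $\flow^N=(\theta^N_t)_{0\le t<T}$ the empirical flow, the cost of a policy $\pi$ is
\[
J^N(\pi)=\E^\pi\bigg[\sum_{0\le t<T}\beta^t\sum_{j\in V}\frac1{N_j}\sum_{i\in\mathcal{C}^N_j}c^j(x^i_t,u^i_t,\mu^N_t)\bigg]=\E^\pi L(\flow^N).
\]
Its infimum over all policies is denoted $J^{N,*}$.

\subsection{Infinite Population Teams \texorpdfstring{$\GG^\infty$}{}}
In $\GG^\infty$ all agents $i\in\mathbb{N}$ follow \eqref{eq:dyn}, and a policy draws all actions given the history of all agents. The mean-field is $m_t=\lim_N\mu^N_t$ whenever this limit exists. Elsewhere we let $m_t$ be any measurable function of the history. Our results hold for every such choice. Each policy then determines the law of the process, and as in \cite[equation (10)]{BSSBY} its cost is
\begin{equation}\label{eq:J}
J(\pi)=\limsup_{N\to\infty}\E^\pi L(\flow^N).
\end{equation}
For \eqref{eq:dyn} to describe a mean-field system, $m_t$ has to be the distribution of the population in some sense. A weak one suffices.

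\begin{definition}\label{def:cons}
A policy for $\GG^\infty$ is \emph{consistent} if there is a deterministic sequence $N_\ell\to\infty$ such that $\mu^{N_\ell}_t\to m_t$ in probability for every $t<T$. The set of consistent policies is denoted $\bar\Pi$.
\end{definition}

Every policy under which the limits $\lim_N\mu^N_t$ exist almost surely is consistent. No symmetry, independence or Markov property is required.

Let $\Pisym\subset\bar\Pi$ be the class of cluster-symmetric policies \cite[Definition 2.3]{BSSBY}: given the history, agents act independently, and the agents of one cluster use the same rule. Of special interest is the class $\Pidec$ of policies of the form
\begin{equation}\label{eq:dec}
\prod_{i\in\mathbb{N}}\pi^{C(i)}_t(du^i_t\,|\,x^i_t,m_t),\qquad 0\le t<T,
\end{equation}
where $\pi^j_t$ is a stochastic kernel from $\X^j\times\wt\X$ to $\Ua^j$. These are the Markov cluster-symmetric policies under the decentralized cluster mean-field sharing information structure of \cite{BSSBY}. Lemma \ref{lem:lln} will show that they are consistent, so that $\Pidec\subset\Pisym$.

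The following is in force throughout.
\begin{assumption}\label{ass} For every $j\in V$:
\begin{enumerate}[(i)]
\item $\X^j$ and $\Ua^j$ are nonempty compact metric spaces.
\item For every continuous $g:\X^j\to\mathbb{R}$, the function $\TT_jg(x,u,\mu):=\int g(f_j(x,u,\mu,w))\,\nu^j(dw)$ is continuous on $\X^j\times\Ua^j\times\wt\X$.
\item $c^j:\X^j\times\Ua^j\times\wt\X\to[0,\infty)$ is continuous.
\item $N_j\to\infty$ as $N\to\infty$.
\end{enumerate}
\end{assumption}
This is implied by \cite[Assumption 2.1]{BSSBY}. There $f_j(\cdot,\cdot,\cdot,w)$ is continuous for each $w$, which gives (ii) by dominated convergence, and $\lim_N N_j/N>0$, which gives (iv).

\section{Structure of Optima for the Infinite Population Team}\label{sec:main}
We describe the value $v$ of the mean-field MDP as a minimum over flows. We then show that no consistent policy costs less than $v$, and that a policy in $\Pidec$ costs exactly $v$.

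\subsection{Mean-Field MDP \texorpdfstring{$\wt\GG$}{} and Feasible Flows}
The mean-field MDP $\wt\GG$ has state space $\wt\X$ and starts at $\nu_0$. In state $\mu$ one chooses $\theta\in\wt\Ua$ with $\bar\theta=\mu$, pays $\widehat c(\theta)$, and moves to the state $F(\theta)=(F_j(\theta))_{j\in V}$ defined by
\[
\ip{F_j(\theta)}{g}=\int\TT_jg(x,u,\bar\theta)\,\theta^j(dx,du).
\]
The horizon and discount are those of the teams. (In \cite{BSSBY} an array of measures is identified with its product.) Call a flow \emph{feasible} if
\begin{equation}\label{eq:feas}
\bar\theta_0=\nu_0\qquad\text{and}\qquad\bar\theta_t=F(\theta_{t-1})\quad\text{for }1\le t<T .
\end{equation}

\begin{lemma}\label{lem:basic}
The maps $F$ and $L$ are continuous, and $L$ attains a minimum $v$ on the feasible flows. This number is the optimal value of $\wt\GG$, and a deterministic Markov policy achieves it.
\end{lemma}
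\begin{proof}
A continuous function $h$ on the compact space $\X^j\times\Ua^j\times\wt\X$ is uniformly continuous, so
\begin{equation}\label{eq:unif}
\mu\mapsto h(\cdot,\cdot,\mu)\quad\text{is continuous for the supremum norm.}
\end{equation}
Hence $\theta\mapsto\ip{\theta^j}{h(\cdot,\cdot,\bar\theta)}$ is continuous. Taking $h=\TT_jg$ and $h=c^j$ shows that $F$ and $\widehat c$ are continuous. So is $L$, since its series converges uniformly. The feasible flows thus form a closed subset of the compact space $\Theta$. It is nonempty because \eqref{eq:feas} can be solved recursively, so the minimum exists.

Under any policy for $\wt\GG$ the actions form a feasible flow almost surely, so the cost is at least $v$. Conversely, write a minimizer as $\theta^j_t=\bar\theta^j_t\otimes\kappa^j_t$ by (F2). The policy $\gamma^j_t(\mu)=\mu^j\otimes\kappa^j_t$ generates it.
\end{proof}

\subsection{Part I: A Lower Bound for Centralized Policies}
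For $j\in V$, $0\le t<T$ and a continuous $g:\X^j\to\mathbb{R}$, define the \emph{residual} $r=r_{j,t,g}:\Theta\to\mathbb{R}$ by
\[
r(\flow)=\begin{cases}\ip{\bar\theta^j_0-\nu^j_0}{g},&t=0,\\[2pt] \ip{\bar\theta^j_t-F_j(\theta_{t-1})}{g},&t\ge1.\end{cases}
\]
Residuals are continuous, a scalar multiple of a residual is a residual, and a flow is feasible exactly when all residuals vanish at it.

\begin{lemma}[Penalization]\label{lem:pen}
For every $\varepsilon>0$ there are finitely many residuals $r_1,\dots,r_K$ such that
\[
L(\flow)+\sum_{k=1}^K r_k(\flow)^2\ \ge\ v-\varepsilon\qquad\text{for all }\flow\in\Theta .
\]
\end{lemma}
\begin{proof}
Consider the open sets $\{L+r^2>v-\varepsilon\}$, one for each residual $r$. A feasible flow lies in all of them. At any other flow some residual is nonzero, and the flow lies in the set given by a large multiple of that residual. So these sets cover the compact space $\Theta$. Take a finite subcover.
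\end{proof}

\begin{lemma}[Residuals of empirical flows]\label{lem:var}
Let $r=r_{j,t,g}$.
\begin{enumerate}[(i)]
\item In $\GG^N$, every policy $\pi$ satisfies $\E^\pi[r(\flow^N)^2]\le\|g\|^2/N_j$.
\item In $\GG^\infty$, every $\pi\in\bar\Pi$ satisfies $\E^\pi[r(\flow^{N_\ell})^2]\to0$, with $N_\ell$ as in Definition \ref{def:cons}.
\end{enumerate}
\end{lemma}
\begin{proof}
For $t=0$, $r(\flow^N)$ is an average of $N_j$ independent centered variables of variance at most $\|g\|^2$, which gives both claims. For $t=s+1$, consider in either team
\[
S^N=\frac1{N_j}\sum_{i\in\mathcal{C}^N_j}\Big(g(x^i_{s+1})-\TT_jg(x^i_s,u^i_s,m_s)\Big).
\]
Condition on all states and actions up to time $s$, which determine $m_s$. The $i$th summand is then a function of $w^i_s$ alone, with mean zero and variance at most $\|g\|^2$. The disturbances are independent, so $\E^\pi[(S^N)^2]\le\|g\|^2/N_j$.

Replacing $m_s$ by $\mu^N_s$ in the last argument of $\TT_jg$ turns $S^N$ into $r(\flow^N)$. In $\GG^N$ this changes nothing, which proves (i). In $\GG^\infty$,
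\[
|r(\flow^N)-S^N|\le\big\|\TT_jg(\cdot,\cdot,\mu^N_s)-\TT_jg(\cdot,\cdot,m_s)\big\| .
\]
The right side is at most $2\|g\|$, and by \eqref{eq:unif} it tends to zero in probability along $N_\ell$. It therefore tends to zero in mean square, which proves (ii).
\end{proof}

\begin{proposition}\label{prop:low}
We have $\liminf_N J^{N,*}\ge v$, and $J(\pi)\ge v$ for every $\pi\in\bar\Pi$.
\end{proposition}
\begin{proof}
Fix $\varepsilon>0$. In either team, Lemma \ref{lem:pen} gives
\[
\E^\pi L(\flow^N)\ \ge\ v-\varepsilon-\sum_{k=1}^K\E^\pi\big[r_k(\flow^N)^2\big],
\]
where the residuals depend on neither $N$ nor $\pi$. By Lemma \ref{lem:var} the sum tends to zero, uniformly in $\pi$ for $\GG^N$ and along $N_\ell$ for $\GG^\infty$. A subsequence is enough for the upper limit in \eqref{eq:J}. Now let $\varepsilon\downarrow0$.
\end{proof}

\subsection{Part II: Attainment by Decentralized Policies}
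To a policy $\pi\in\Pidec$ we associate the feasible flow $\flow^\pi=(\theta_t)_{0\le t<T}$ defined by
\begin{equation}\label{eq:rec}
\mu_0=\nu_0,\qquad\theta^j_t=\mu^j_t\otimes\pi^j_t(\cdot\,|\,\cdot,\mu_t),\qquad\mu_{t+1}=F(\theta_t).
\end{equation}

\begin{lemma}\label{lem:lln}
Every $\pi\in\Pidec$ is consistent, and $J(\pi)=L(\flow^\pi)$.
\end{lemma}
\begin{proof}
Suppose that the states $x^i_t$, $i\in\mathbb{N}$, are independent with laws $\mu^{C(i)}_t$, as they are for $t=0$. By (F3), $\mu^N_t\to\mu_t$ almost surely, so $m_t$ is almost surely the constant $\mu_t$. Then \eqref{eq:dec} and \eqref{eq:dyn} do not couple the agents at time $t$. The pairs $(x^i_t,u^i_t)$ are therefore independent with laws $\theta^{C(i)}_t$, and the states $x^i_{t+1}$ are independent with laws $\mu^{C(i)}_{t+1}$. By induction this holds for every $t$, so $\pi$ is consistent. By (F3) again, $\flow^N\to\flow^\pi$ almost surely. Since $L$ is bounded and continuous, $\E^\pi L(\flow^N)\to L(\flow^\pi)$.
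\end{proof}

Let $\gamma$ be a deterministic Markov policy for $\wt\GG$, and let $\mu_0,\mu_1,\dots$ be the states it visits. Following \cite[Theorem 4.14]{BSSBY}, we say that $\pi\in\Pidec$ is \emph{induced} by $\gamma$ if
\begin{equation}\label{eq:ind}
\gamma^j_t(\mu_t)=\mu^j_t\otimes\pi^j_t(\cdot\,|\,\cdot,\mu_t)\qquad\text{for all }j\in V,\ 0\le t<T .
\end{equation}
Only countably many values of the mean-field occur in \eqref{eq:ind}. Thus (F2) provides an induced policy, which can be taken stationary if $\gamma$ is. We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, with a finite or infinite horizon. Then $\wt\GG$ has an optimal deterministic Markov policy. If $\pi^*\in\Pidec$ is induced by any such policy, then $\pi^*$ is optimal among all consistent centralized policies for $\GG^\infty$:
\[
\inf_{\pi\in\bar\Pi}J(\pi)=\inf_{\pi\in\Pisym}J(\pi)=J(\pi^*)=v .
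\]
\end{theorem}
\begin{proof}
Existence is part of Lemma \ref{lem:basic}. If $\pi^*$ is induced by an optimal $\gamma$, then \eqref{eq:rec} and \eqref{eq:ind} show that $\flow^{\pi^*}$ is the action sequence of $\gamma$. Hence $J(\pi^*)=L(\flow^{\pi^*})=v$ by Lemma \ref{lem:lln}. Finally $\pi^*\in\Pisym\subset\bar\Pi$, and $J\ge v$ on $\bar\Pi$ by Proposition \ref{prop:low}.
\end{proof}

Since any optimal $\gamma$ is allowed, the theorem applies in particular to the policies computed from the Bellman equations of $\wt\GG$. The infimum is also unchanged on any class between $\Pidec$ and $\bar\Pi$, such as the cluster-exchangeable policies of \cite[Theorem 4.10]{BSSBY}.

\section{The McKean--Vlasov Team, and Near Optimality of Decentralized Policies for \texorpdfstring{$\GG^N$}{the Finite Teams}}\label{sec:cor}
We turn to the two consequences drawn in \cite[Section 5]{BSSBY}. The McKean--Vlasov team has one representative for each cluster $j$. Its state $y^j_t$ and action $a^j_t$ satisfy
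\[
y^j_0\sim\nu^j_0,\qquad a^j_t\sim\pi^j_t(\cdot\,|\,y^j_t,\lambda_t),\qquad y^j_{t+1}=f_j(y^j_t,a^j_t,\lambda_t,w^j_t),
\]
where the $w^j_t\sim\nu^j$ are independent disturbances and $\lambda_t\in\wt\X$ is the array of laws of $y^1_t,\dots,y^M_t$. A policy is a family of kernels $(\pi^j_t)$, and its cost is $J^{\mathrm R}(\pi)=\E\sum_{0\le t<T}\beta^t\sum_{j\in V}c^j(y^j_t,a^j_t,\lambda_t)$.

\begin{corollary}\label{cor:MV}
Under Assumption \ref{ass}, giving every agent the kernels of its cluster's representative is a cost-preserving bijection from the policies of the McKean--Vlasov team onto $\Pidec$. In particular, this team has value $v$, and each of its optimal policies yields an optimal policy in $\bar\Pi$.
\end{corollary}
\begin{proof}
Both classes are given by the same families of kernels. The laws of $y^j_t$ and $(y^j_t,a^j_t)$ obey the recursion \eqref{eq:rec}, so $J^{\mathrm R}(\pi)=L(\flow^\pi)$. Apply Lemma \ref{lem:lln} and Theorem \ref{thm:main}.
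\end{proof}

In $\GG^N$ the mean-field fluctuates, and a merely measurable kernel may respond badly to the resulting changes in the states. We therefore smooth the kernels by a standard partition of unity construction.

\begin{lemma}\label{lem:smooth}
Let $\X$ and $\Ua$ be compact metric spaces, and let $\theta\in\PP(\X\times\Ua)$ have first marginal $\mu$. There are kernels $\kappa_n(du|x)$, weakly continuous in $x$, such that $\mu\otimes\kappa_n\to\theta$.
\end{lemma}
\begin{proof}
Let $(\phi_k)$ be a finite continuous partition of unity on $\X$ whose supports have diameter at most $1/n$, and put $p_k=\ip{\mu}{\phi_k}$. Define $\eta_k\in\PP(\Ua)$ by $\eta_k(B)=p_k^{-1}\int_{\X\times B}\phi_k(y)\,\theta(dy,du)$ if $p_k>0$, and arbitrarily otherwise. The kernel $\kappa_n(\cdot|x)=\sum_k\phi_k(x)\eta_k$ is weakly continuous. For continuous $h$,
\[
\ip{\mu\otimes\kappa_n-\theta}{h}=\sum_{k:\,p_k>0}\frac1{p_k}\iint\phi_k(x)\phi_k(y)\big(h(x,u)-h(y,u)\big)\,\mu(dx)\,\theta(dy,du).
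\]
This is an average of differences $h(x,u)-h(y,u)$ with $x$ and $y$ at distance at most $1/n$. It tends to zero by uniform continuity.
\end{proof}

\begin{corollary}\label{cor:N}
Let Assumption \ref{ass} hold, with a finite or infinite horizon. There are policies $\pi^N$ for $\GG^N$ of the form $\prod_{i\le N}\kappa^{N,C(i)}_t(du^i_t\,|\,x^i_t)$ such that
\[
\lim_{N\to\infty}J^N(\pi^N)=\lim_{N\to\infty}J^{N,*}=v .
\]
Thus, for every $\varepsilon>0$, these cluster-symmetric decentralized policies are $\varepsilon$-optimal among all centralized policies once $N$ is large.
\end{corollary}
\begin{proof}
Let $\flow$ be a feasible flow with $L(\flow)=v$. We choose the kernels by induction on $t$ so that $\theta^N_t\to\theta_t$ in probability. This gives $J^N(\pi^N)=\E L(\flow^N)\to v$, and Proposition \ref{prop:low} then completes the proof. By (F1), convergence in probability may be checked one test function at a time.

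Suppose that the kernels before time $t$ have been chosen for all $N$, and that $\mu^N_t\to\bar\theta_t$ in probability. For $t=0$ this holds by (F3). Apply Lemma \ref{lem:smooth} to each $\theta^j_t$ to get arrays of kernels $\kappa_n=(\kappa^j_n)_{j\in V}$. With $d$ a metric for $\wt\Ua$ and $\otimes$ taken clusterwise, put
\[
e(N,n)=\E\,d(\mu^N_t\otimes\kappa_n,\theta_t).
\]
For fixed $n$ the map $\mu\mapsto\mu\otimes\kappa_n$ is continuous, so $\lim_n\lim_N e(N,n)=0$. Let $n(N)$ minimize $e(N,n)$ over $n\le N$, and set $\kappa^N_t=\kappa_{n(N)}$. Then $e(N,n(N))\to0$.

Given the history, the actions at time $t$ are independent. Hence, for continuous $h$,
\[
\E\Big[\ip{\theta^{N,j}_t-\mu^{N,j}_t\otimes\kappa^{N,j}_t}{h}^2\Big]\le\|h\|^2/N_j ,
\]
and so $\theta^N_t\to\theta_t$ in probability. If $t+1<T$, Lemma \ref{lem:var}(i) and the continuity of $F$ now give $\mu^N_{t+1}\to F(\theta_t)=\bar\theta_{t+1}$ in probability, which closes the induction.
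\end{proof}

\section{Conclusion}
For compact spaces and continuous data, the optimality of cluster-symmetric independent policies among consistent centralized policies follows from a finite subcover, a variance bound and the law of large numbers. The symmetry of the model enters only through the fact that the cost and the mean transition are functions of the empirical measures, so competing policies never have to be symmetrized. The subcover gives no explicit rate of convergence. For rates under Lipschitz assumptions, see \cite{MP,MAAU}.

\appendix
\section{Consistency Cannot Be Dropped}\label{app:A}
The following model satisfies \cite[Assumption 2.1]{BSSBY}. However $m_t$ is defined where the empirical measures diverge, some policy has cost \eqref{eq:J} strictly below $v$.

Take $M=1$, $T=3$, $\X=[0,1]\times[-1,1]$, $\Ua=\{0,1\}$ and $\nu_0=\delta_{(0,0)}$. Let $A(\mu)$ and $B(\mu)$ be the means of the two coordinates under $\mu$, and set
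\[
f\big((a,b),u,\mu,w\big)=\big(u,\ a-A(\mu)\big),\qquad c(x,u,\mu)=1-|B(\mu)| .
\]
Along every feasible flow $B(\bar\theta_t)=0$, so $v=1+\beta+\beta^2$. In $\GG^\infty$ we have $B(\mu^N_0)=B(\mu^N_1)=0$ and $B(\mu^N_2)=A(\mu^N_1)-A(m_1)$. Therefore
\[
J(\pi)=v-\beta^2\liminf_{N\to\infty}\E^\pi\big|A(\mu^N_1)-A(m_1)\big| .
\]
Let the policy draw independent fair bits $\zeta_0,\zeta_1,\dots$ and play $u^i_0=\zeta_k$ for $2^k\le i<2^{k+1}$. One of these blocks contains at least a quarter of the first $N$ agents, so $A(\mu^N_1)=N^{-1}\sum_{i\le N}u^i_0$ has variance at least $1/64$. If the lower limit above were zero, a subsequence of $A(\mu^N_1)$ would converge almost surely. Its limit would be a tail variable of $(\zeta_k)$, hence constant by Kolmogorov's zero-one law. By bounded convergence this contradicts the variance bound. Thus $J(\pi)<v$.

\section{Truncation Can Fail}\label{app:B}
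The proof of \cite[Corollary 5.2]{BSSBY} runs the kernels $\pi^{*,j}_t(\cdot\,|\,x,\mu_t)$ of an optimal policy in $\GG^N$, with $\mu_t$ the deterministic mean-field. For finite spaces and Lipschitz data, using the limit policy directly is known to be asymptotically optimal (see \cite[Theorem 2]{BK}). In the following model, which satisfies \cite[Assumption 2.1]{BSSBY}, it fails for every optimal $\pi^*\in\Pidec$.

Take $M=1$, $T=3$, $\X=\{0,1,2\}\times[0,1]$ and $\Ua=\{0,1\}$. Write states as $(s,z)$, and let $Z(\mu)$ be the mean of $z$ under $\mu$. Initially $s=0$ and $z$ is Bernoulli with an irrational parameter $p\in(0,1)$. The disturbance is $w=(b,q)$, where $b$ is a fair bit and $q$ is an independent rational number whose law $\rho$ gives positive mass to each point of $\mathbb{Q}\cap[0,1]$ and to no other. Set
\begin{align*}
f\big((s,z),u,\mu,(b,q)\big)&=\begin{cases}\big(1,\ bZ(\mu)+(1-b)q\big),&s=0,\\ (2,\ uz),&s=1,2,\end{cases}\\
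c\big((s,z),u,\mu\big)&=\mathbf{1}_{\{s=2\}}\big(z\,|z-p|+|Z(\mu)-p/2|\big).
\end{align*}
In the infinite team, $z$ has law $\frac12\delta_p+\frac12\rho$ at time $1$. Playing $u=1$ exactly when $z=p$ costs nothing, so $v=0$. Zero cost requires $z\in\{0,p\}$ at time $2$. Hence every optimal $\pi^*\in\Pidec$ satisfies $\pi^*_1(\{0\}\,|\,(1,z),\mu_1)=1$ for all rational $z\in(0,1]$.

In $\GG^N$ the number $Z(\mu^N_0)$ is rational, so every agent has a rational $z$ at time $1$. Under the truncated policy every agent therefore has $z=0$ at time $2$. The cost is $\beta^2p/2$ for every $N$, whereas $J^{N,*}\to0$ by Corollary \ref{cor:N}.

\end{document}
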